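\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\AP}{\mathcal{AP}}
\DeclareMathOperator{\lane}{lane}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\dist}{dist}

\title{Weisfeiler-Leman and the Longest Path:\\
Polynomially Many Rounds Suffice, Linearly Many Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message passing neural networks unfold a graph into trees of walks, the WL-Trees.
Path Neural Networks are motivated by trees of simple paths, the $\AP$-Trees.
The $\AP$-Trees stop growing at height $L$, the length of a longest path, while the WL-Trees grow forever.
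In this paper, we ask for how long after that point WL-Trees can still separate new pairs of nodes.
The known bounds on this height, which is the number of rounds of the $1$-dimensional Weisfeiler-Leman ($1$-WL) algorithm, depend on the number of nodes.
We prove that $1$-WL stabilizes after $O(L^4)$ rounds on every undirected graph, whatever its size, degrees and node labels.
We also construct planar graphs on which it needs $\Omega(L^{3/2})$ rounds, so no linear bound holds.
The upper bound depends on the edges being undirected: in a directed graph, the WL-Trees of two nodes can first differ at a height exponential in that of their $\AP$-Trees.
\end{abstract}

\section{Introduction}
After $t$ layers, a message passing graph neural network (GNN) represents a node by a function of its WL-Tree of height $t$, the tree of all walks of length at most $t$ that start at the node.
Suitable networks separate two nodes exactly when these trees differ, that is, when $t$ rounds of $1$-WL separate the nodes \citep{xu,morris}.
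The number of rounds until $1$-WL stabilizes is therefore the depth at which these models reach their full distinguishing power.
On graphs with $n$ nodes it is at most $n-1$ \citep{norris}, and this is tight \citep{kiefermckay}.

\citet{michel} introduced Path Neural Networks, and with them they compared the WL-Tree to its subtree of simple paths, the $\AP$-Tree.
They call a node of the WL-Tree \emph{incremental} if it belongs to this subtree and \emph{redundant} otherwise.
If the longest path of the graph has length $L$, then every node deeper than level $L$ is redundant.
This leads to the following question.
\begin{center}
\emph{Once the $\AP$-Trees have stopped growing,\\ for how long can the WL-Trees keep revealing new differences?}
\end{center}

It is not clear in advance that the answer depends on $L$ alone.
A graph without long paths can have arbitrarily many color classes, and a walk can pass through a single hub again and again, entering a new part of the graph each time.
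At the other extreme, the argument in Appendix A.1 of \citet{michel} locates the first difference between two WL-Trees directly below an incremental node, which would give stabilization within $L+1$ rounds.
That step does not hold in general: \citet{krebs} give two graphs with $n$ nodes each, and hence $L<n$, whose union needs $(2-o(1))n$ rounds.

In this paper, we show that the answer is polynomial in $L$, but not linear.
Our contributions are the following:
\begin{itemize}
\item We prove that $1$-WL stabilizes within $29(L+1)^4$ rounds on every undirected graph.
To our knowledge, no bound in terms of $L$ alone was known.
\item We construct connected planar graphs that need $\Omega(L^{3/2})$ rounds.
The best lower bound that we know to follow from earlier work is $(2-o(1))L$.
\item We show that in directed graphs the gap between the heights of the two kinds of trees can be exponential.
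\end{itemize}

\section{Related Work}
\textbf{Paths and redundancy in GNNs.}
The tree of simple paths goes back to \citet{godsil}.
\citet{graziani} extend the model of \citet{michel} to a family of path-based refinement algorithms and compare it with the WL hierarchy.
\citet{bause} prune repeated nodes from WL-Trees and show that the pruned and the full trees are incomparable as node invariants.
These works study what the smaller trees distinguish.
We use only the height of the $\AP$-Trees, and ask what it implies for the full WL-Trees.

\textbf{Number of rounds of the WL algorithm.}
The worst case for $1$-WL in terms of $n$ is well understood \citep{norris,krebs,kiefermckay,kieferdemel}.
For port-numbered graphs of diameter $D$, \citet{hendrickx} proves the bound $O(D+D\log(n/D))$, which is tight \citep{dkp}.
Without port numbers the diameter gives no control, as a long path with an added universal node shows.
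For higher dimensions, \citet{doring} prove that the classical WL algorithm on pairs stabilizes in $O(n)$ rounds, and \citet{groheverbitsky} show that $O(\log n)$ rounds in a large enough dimension identify graphs of bounded treewidth.
All these bounds grow with $n$, and ours does not.

Our lower bound builds on earlier ideas.
A signal crosses one chain twice in the graphs of \citet{krebs}, and repeated sweeps through a layered graph appear in \citet{dkp}.
Our links are edge switches of the kind used by \citet{cfi}.
What we add is a way to nest many sweeps so that no simple path can follow them all.
It exploits the quadratic gap between longest paths and longest cycles in $2$-connected graphs, first studied by \citet{dirac}.

\section{WL-Trees beyond Path-Trees}
We first fix notation.
We then state the bounds and explain the ideas behind them, and finally apply them to the depth of GNNs.

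\subsection{Notation}
Graphs are finite, simple and undirected unless we say otherwise.
They may be disconnected, so two graphs can be compared by taking their disjoint union.
Nodes may carry arbitrary labels.
A path has distinct nodes, and its length is its number of edges.
We write $L(G)$ for the length of a longest path in $G$.

The WL-Tree $W_v^t$ consists of the walks of length at most $t$ that start at $v$.
The children of a walk are its extensions by one edge, and a walk carries the label of its last node.
The $\AP$-Tree of $v$ is defined in the same way from all paths that start at $v$.
Thus $L(G)$ is the largest height of an $\AP$-Tree of $G$.

The \emph{$t$-color} of $v$ is the isomorphism type of $W_v^t$, and $v\equiv_t u$ means that $v$ and $u$ have the same $t$-color.
Equivalently, $v\equiv_0u$ if the labels agree, and $v\equiv_{t+1}u$ if $v\equiv_tu$ and some bijection between their neighborhoods preserves $t$-colors.

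\subsection{Theoretical Framework}
\label{sec:theory}
The statements of this section are proved in Appendix~\ref{app:proofs}.
They concern the following quantity.

\begin{definition}(Stabilization height)
$T(G)$ is the least $t$ such that $\equiv_t$ and $\equiv_{t+1}$ coincide on $G$.
\end{definition}

All later relations coincide with $\equiv_{T(G)}$ as well, and we call its classes the \emph{stable colors}.
Our main theorem bounds the stabilization height by the height of the $\AP$-Trees.

\begin{theorem}
\label{thm:upper}
Every graph $G$ satisfies $T(G)\le 29\,(L(G)+1)^4$.
\end{theorem}

A separation in round $T$ can be traced back along two walks, which pass through a newly separated pair of nodes in every round.
These walks may revisit nodes many times, so we do not look for a long path inside them.
Instead, we maintain a path whose nodes already have distinct colors.
Such a path can be copied to any node that resembles one of its nodes closely enough.
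When the two walks split the color of one of its nodes, we attach the left part of the path to one of the new colors and the right part to the other.
A connection between the two then gives a longer path.

The difficulty is that the connection may cross the path, and that the two walks must meet the longer path again at a later time.
A stack argument handles the case where the walks stay away from the path, and a counting argument handles the case where they keep returning to it.
Together they gain one node every $O(L^3)$ rounds.

Only the $\AP$-Trees of the two nodes being compared need to be shallow.

\begin{corollary}
\label{cor:rooted}
Let $v$ and $u$ be nodes, possibly of different graphs, whose $\AP$-Trees have height at most $K$.
If $W_v^t$ and $W_u^t$ are isomorphic for $t=29(2K+1)^4$, then they are isomorphic for every $t$.
\end{corollary}

One might hope that a constant factor suffices in place of the polynomial.
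The next theorem rules this out.

\begin{theorem}
\label{thm:lower}
For every $d\ge2$ there is a connected planar graph $G$ without node labels such that $L(G)=O(d^2)$ and $T(G)>d^3-d$.
\end{theorem}

The graph consists of $d$ nested blocks, each attached to the previous one at two terminals.
Once the terminals of a block are separated, information has to make $d$ trips of length at least $d$ before the terminals of the next block are separated.
A path that ends inside a block can follow these trips.
A path that crosses the block, or continues to the next one, can spend only $O(d)$ steps there.
The delays of all $d$ blocks therefore add up, while a path profits fully only from the blocks that contain its ends.

Finally, Corollary~\ref{cor:rooted} fails for directed graphs, where walks and paths follow outgoing arcs.

\begin{proposition}
\label{prop:directed}
For every $k$ there is a node-labeled directed graph with two nodes whose $\AP$-Trees have height at most $6k+2$, and whose WL-Trees differ, but only at heights greater than $2^k$.
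\end{proposition}

\subsection{Depth of Message Passing Models}
By the correspondence of \citet{xu} and \citet{morris}, a message passing network with $t$ injective layers and an injective readout separates the same nodes and graphs as $t$ rounds of $1$-WL.
By Theorem~\ref{thm:upper}, depth $29(L+1)^4$ therefore attains the full power of $1$-WL on the infinite class of graphs with no path longer than $L$.
By Theorem~\ref{thm:lower}, depth $\Omega(L^{3/2})$ is necessary at the node level.

The same bound applies to treedepth.
In a graph of treedepth at most $D$, every path has fewer than $2^D$ nodes \citep{sparsity}, so $T(G)\le29\cdot16^D$.
The path with $2^D-1$ nodes has treedepth $D$ and needs $2^{D-1}-1$ rounds.
The worst-case number of rounds on graphs of treedepth $D$ is thus $2^{\Theta(D)}$.

\section{Conclusion}
We asked how far WL-Trees must be grown once the $\AP$-Trees are complete.
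In undirected graphs, the worst-case height lies between $\Omega(L^{3/2})$ and $O(L^4)$, independently of the number of nodes.
In directed graphs, it can be exponential in the height of the two $\AP$-Trees.
We have not determined the exact exponent in the undirected case.

\appendix
\section{Proofs of the Statements in Section~\ref{sec:theory}}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}
Write $T=T(G)$, $L=L(G)$ and $h=L+1$, so that every path has at most $h$ nodes.
We may assume $T\ge h$.

A set of nodes is \emph{$t$-closed} if it is a union of classes of $\equiv_t$.
A path is \emph{$t$-rainbow} if its nodes have distinct $t$-colors.
Both properties persist when $t$ increases.
If $X$ is $t$-closed, the set of nodes with a neighbor in $X$ is $(t+1)$-closed.

A \emph{lane} $S=(S_1,\dots,S_k)$ is a sequence of disjoint nonempty sets, its \emph{layers}, such that every node of $S_i$ has a neighbor in $S_{i-1}$ (if $i>1$) and in $S_{i+1}$ (if $i<k$).
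We also write $S$ for the union of the layers.
Every node of $S$ lies on a \emph{traversal}, a path $x_1,\dots,x_k$ with $x_i\in S_i$.
In particular, $k\le h$.
A lane is $t$-closed if all its layers are.
We use three elementary facts.

\begin{itemize}
\item[(F1)] \emph{Lifting.}
If $x_0,\dots,x_r$ is a walk and $y_0\equiv_tx_0$ with $t\ge r$, there is a walk $y_0,\dots,y_r$ with $y_j\equiv_{t-j}x_j$.
This follows step by step from the recursive definition of $\equiv_t$.
Hence, if $x$ lies on a $t$-rainbow path and $y\equiv_{t+L}x$, then $y$ lies on a path with the same sequence of $t$-colors.

\item[(F2)] \emph{Distances.}
Let $Y$ and $\Omega$ be $t$-closed.
A walk \emph{to $Y$ avoiding $\Omega$} has its last node in $Y$ and all its other nodes outside $\Omega$.
Let $\delta(x)$ be the least length of such a walk from $x$.
By induction, $\{x:\delta(x)\le r\}$ is $(t+r)$-closed.
Finite values of $\delta$ are at most $L$, so $\delta(x)$ depends only on the $(t+L)$-color of $x$.
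In particular, every shortest such walk is a $(t+L)$-rainbow path.

\item[(F3)] \emph{The lane of a path.}
For a $t$-rainbow path $\pi$, let the $i$-th layer of $\lane(\pi,t)$ consist of the $i$-th nodes of all walks with the same sequence of $t$-colors as $\pi$.
This is a lane, and it is $(t+L)$-closed by (F1).
\end{itemize}

We trace a last separation backwards, as in the classical argument of \citet{moore}.
Choose $v_T,u_T$ that are first separated in round $T$.
Suppose $v_t,u_t$ are first separated in round $t\ge2$.
Some bijection between their neighborhoods preserves $(t-2)$-colors, and it cannot preserve $(t-1)$-colors.
It therefore matches two neighbors $v_{t-1},u_{t-1}$ that are first separated in round $t-1$.
We obtain walks $v_1,\dots,v_T$ and $u_1,\dots,u_T$ with
\[
v_t\equiv_{t-1}u_t\quad\text{and}\quad v_t\not\equiv_tu_t\qquad(1\le t\le T).
\]
Call a time $\sigma\in[h,T]$ \emph{$k$-good} if $v_\sigma$ lies on a $(\sigma-h)$-rainbow path with at least $k$ nodes.
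By (F1), it is equivalent to require this of $u_\sigma$.
Our goal is to show that a $k$-good time is soon followed by a $(k+1)$-good time.
We first treat the case where the two walks leave a lane.

\begin{lemma}
\label{lem:away}
Let $S$ be a $(\sigma-1)$-closed lane with $k$ layers, where $\sigma+4h^2\le T$.
Suppose $S$ contains $v_\sigma$ but none of $v_{\sigma+1},\dots,v_{\sigma+2h}$.
Then some time in $(\sigma,\sigma+4h^2]$ is $(k+1)$-good.
\end{lemma}

\begin{proof}
Suppose not.
Let $v_\sigma\in S_i$, and let $A,B\subseteq S_i$ be the $\equiv_\sigma$-classes of $v_\sigma$ and $u_\sigma$.
Since $S$ is $(\sigma-1)$-closed, it also contains none of $u_{\sigma+1},\dots,u_{\sigma+2h}$.

\emph{Two stacks.}
For $\tau=\sigma,\dots,\sigma+4h^2$ we maintain two stacks of sets with the following properties at time $\tau$.
All the sets are pairwise disjoint and $\tau$-closed.
Every node of a set has a neighbor in the set beneath it, if there is one.
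The top of the first stack contains $v_\tau$, and the top of the second contains $u_\tau$.
At time $\sigma$ the stacks are, from bottom to top,
\[
(S_1,\dots,S_{i-1},A)\qquad\text{and}\qquad(S_k,\dots,S_{i+1},B).
\]
We call these $k+1$ sets the \emph{base}.

To pass from time $\tau-1$ to time $\tau$, note that $v_\tau\equiv_{\tau-1}u_\tau$.
So these two nodes lie either in none of the sets or in the same set $D$.
In the latter case we say that $D$ is \emph{hit}, and we delete $D$ and all sets above it.
In both cases we then push the $\equiv_\tau$-class of $v_\tau$ on the first stack and that of $u_\tau$ on the second.
The neighbor property is preserved: a new class either replaces $D$ and is contained in it, or is pushed on a $(\tau-1)$-closed set that contains the previous node of its walk.

\emph{Shrinking the base.}
Up to time $\tau_1=\sigma+2h$, no base set is hit and all other sets lie outside $S$.
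Let $R$ be the set of nodes outside $S$ that have both a walk to $A$ and a walk to $B$ avoiding $S$.
By (F2), each of these two conditions depends only on the $(\sigma+L)$-color.
The first holds for $v_{\tau_1}$ and the second for $u_{\tau_1}$, so both nodes are in $R$.
Also, every neighbor of a node of $R$ lies in $R\cup S$.

At time $\tau_1$ we shrink the sets once.
We intersect each set above the base with $R$.
We keep only those nodes of $A$ and $B$ that have a neighbor in $R$.
Going down each stack, we keep in every further base set only the nodes with a neighbor in the shrunken set above it.
The new sets are $\tau_1$-closed because $\sigma+L+k\le\tau_1$, and the other properties of the stacks still hold.

Every node of the shrunken base lies on a $(\sigma+L)$-rainbow path with more than $k$ nodes.
For a node of the first stack, take a path through it along $S_1,\dots,S_{i-1},A$ whose last node has a neighbor in $R$.
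From that neighbor follow a shortest walk to $B$ avoiding $S$, and continue through $S_{i+1},\dots,S_k$.
This path is rainbow by (F2).
The second stack is symmetric.
A hit on the base at a time $\tau>\tau_1$ would therefore make $\tau$ a $(k+1)$-good time.
Hence the base is never hit.

\emph{Old sets.}
Say that the sets present at time $\tau_1$ are \emph{born} at $\tau_1$, and that every later set is born when it is pushed.
A set born at time $t$ is $t$-closed.
We claim that a set $D$ of the first stack cannot be hit at time $\tau$ if the set $D^-$ beneath it was born by time $t=\tau-2h$.

Suppose this happens, and consider the stacks just before the update.
Let $\Omega$ be the union of the sets of the first stack up to $D^-$ and of the sets of the second stack born by time $t$.
Let $D^*$ be the highest of the latter.
All these sets are $t$-closed, and they include the base.
The node $u_\tau\in D$ lies outside $\Omega$ and has a neighbor in $D^-$.
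It also has a walk to $D^*$ avoiding $\Omega$, which steps to $u_{\tau-1}$ and descends the second stack.
Take a shortest such walk.
Extend one end down the second stack, and extend the other from $u_\tau$ through $D^-$ down the first stack.
By (F2), the result is a $(t+L)$-rainbow path through $u_\tau$ with more than $k$ nodes.
As $t+L\le\tau-h$, the time $\tau$ is $(k+1)$-good.
This contradiction proves the claim.

We now show by induction on $j\le h$ that at time $\tau_1+2hj$ the first stack has at least $j$ sets above the base, and that the lowest $j$ of them are never deleted.
This is trivial for $j=0$.
At time $\tau_1+2h(j+1)$ the top set has just been born, so it is not among those $j$ sets, and a $(j+1)$-st set exists.
It can later be deleted only by being hit, which the claim forbids.
For $j=h$, at time $\tau_1+2h^2\le\sigma+4h^2$, descending the first stack gives a path with more than $h$ nodes.
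This is impossible.
\end{proof}

For the case where the walks keep returning, we record which layers can be reached without meeting the colors of a given path.
Let $S$ be a $t_0$-closed lane with a traversal $\pi=(p_1,\dots,p_k)$.
For $t\ge t_0$, a node is \emph{$t$-free} if its $t$-color does not occur on $\pi$.
Let $I_t(x)$ be the set of indices $i$ for which there is a walk
\[
x=x_0,x_1,\dots,x_r\in S_i,\qquad 1\le r\le t-t_0,
\]
in which $x_j$ is $(t-j)$-free for every $j\ge1$.
By (F1), $I_t(x)$ depends only on the $t$-color of $x$.
Moreover, $I_t(x)\subseteq I_{t+1}(x)$.

\begin{lemma}
\label{lem:return}
If $i\in I_t(p_i)$, then $p_i$ lies on a $(t+3L)$-rainbow path with more than $k$ nodes.
\end{lemma}

\begin{proof}
Let $P=\lane(\pi,t)$.
Then $P_j\subseteq S_j$, and no node of $P$ is $t$-free.
Put $E_i=S_i\setminus P_i$.
For $j>i$, let $E_j$ consist of the nodes of $S_j\setminus P_j$ with a neighbor in $E_{j-1}$.
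For $j<i$, define $E_j$ in the same way from $E_{j+1}$.
Let $E$ be the union of these sets.
All $P_j$ and $E_j$ are $(t+2L)$-closed.

By assumption, $p_i$ has a neighbor $y_1\notin P$ with a walk to $E$ avoiding $P$.
Let $y_1,\dots,y_r$ be a shortest one, so that $y_1,\dots,y_{r-1}\notin P\cup E$.
Let $y_r\in E_m$.
By symmetry we may assume $m\ge i$.

By the definition of $E$, there is a path $y_r=z_m,z_{m-1},\dots,z_i$ with $z_j\in E_j$.
For $1<j\le i$, every node of $P_j\cup E_j$ has a neighbor in $P_{j-1}\cup E_{j-1}$.
So the path continues with nodes $z_j\in P_j\cup E_j$ for $j=i-1,\dots,1$.
Consider the walk
\[
p_k,\dots,p_i,\ y_1,\dots,y_{r-1},\ z_m,\dots,z_1 .
\]
It has at least $(k-i+1)+m\ge k+1$ nodes.
It meets each of the disjoint sets $P_j$ and $E_j$ at most once.
Its remaining nodes $y_1,\dots,y_{r-1}$ have distinct $(t+3L)$-colors by (F2).
Hence it is a $(t+3L)$-rainbow path.
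\end{proof}

\begin{lemma}
\label{lem:progress}
If $\sigma_0$ is $k$-good and $\sigma_0+28h^3\le T$, then some time in $(\sigma_0,\sigma_0+28h^3]$ is $(k+1)$-good.
\end{lemma}

\begin{proof}
Suppose not, and put $M=\sigma_0+24h^3$.

\emph{Step 1: a path to which the walks keep returning.}
Let $\tau_0=\sigma_0$, and let $\pi_0$ be a $(\tau_0-h)$-rainbow path through $v_{\tau_0}$ with exactly $k$ nodes.
Suppose we have such a path $\pi_r$ for a time $\tau_r\le M$.
By (F3), $\lane(\pi_r,\tau_r-h)$ is $(\tau_r-1)$-closed.
By Lemma~\ref{lem:away}, it must contain $v_{\tau_{r+1}}$ for some $\tau_{r+1}\in(\tau_r,\tau_r+2h]$.
Let $\pi_{r+1}$ be a traversal through this node.
It has the same $(\tau_r-h)$-colors as $\pi_r$, so it is $(\tau_{r+1}-h)$-rainbow.

Stop when the time exceeds $M$, and let $\pi=(p_1,\dots,p_k)$ be the last path.
For every $r$ it has the same $(\tau_r-h)$-colors as $\pi_r$.
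This gives the following property.
\begin{itemize}
\item[$(*)$] For every $\sigma\in[\sigma_0,M]$ there is $\tau\in(\sigma,\sigma+2h]$ such that the common $(\tau-h)$-color of $v_\tau$ and $u_\tau$ occurs on $\pi$.
\end{itemize}
Also, $\pi$ is a traversal of the $\sigma_0$-closed lane $S=\lane(\pi_0,\sigma_0-h)$.
We define free nodes and the sets $I_t$ from $S$, $\pi$ and $t_0=\sigma_0$.

\emph{Step 2: passing index sets along.}
A \emph{contact} is a triple $(i,s,\sigma)$ with $\sigma_0\le s<\sigma\le s+4h$ and $v_\sigma\equiv_su_\sigma\equiv_sp_i$.
We claim that for every contact $(i,s,\sigma)$ with $\sigma+2h\le M$ there is a contact $(j,\sigma,\sigma')$ such that
\begin{equation}
\label{eq:pass}
I_{\sigma'}(p_j)\supseteq I_s(p_i)\cup\{i\}.
\end{equation}

Since $v_\sigma\not\equiv_\sigma u_\sigma$, one of these nodes differs from $p_i$ in its $\sigma$-color.
By symmetry, let it be $u_\sigma$.
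This node lies in $S_i$, so it also differs from every other $p_j$, and it is $\sigma$-free.
Furthermore, $I_\sigma(u_\sigma)\supseteq I_s(u_\sigma)=I_s(p_i)$.

By $(*)$, there is $\tau\in(\sigma+2h,\sigma+4h]$ such that $u_\tau$ is not $(\tau-h)$-free.
Let $u_\sigma=x_0,x_1,\dots,x_\ell=u_\tau$ be a shortest path in the graph formed by the walk $u_\sigma,\dots,u_\tau$.
Since $\sigma+\ell\le\sigma+L\le\tau-h$, the node $x_\ell$ is not $(\sigma+\ell)$-free.
Let $q$ be least such that $x_q$ is not $(\sigma+q)$-free.
Then $q\ge1$, and $x_q\equiv_{\sigma+q}p_j$ for some $j$.

The walk $x_q,x_{q-1},\dots,x_0$ shows that $i\in I_{\sigma+q}(x_q)$.
Extending it by the walks that define $I_\sigma(u_\sigma)$ shows that $I_\sigma(u_\sigma)\subseteq I_{\sigma+q}(x_q)$.
Finally, $x_q$ has distance $q$ from $u_\sigma$ in the graph formed by the walk, so $x_q=u_{\sigma'}$ for some $\sigma'\in[\sigma+q,\tau]$.
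Thus $(j,\sigma,\sigma')$ is a contact.
As $I_{\sigma+q}(x_q)=I_{\sigma+q}(p_j)\subseteq I_{\sigma'}(p_j)$, we obtain \eqref{eq:pass}.

\emph{Step 3: counting.}
Applying $(*)$ to $\sigma_0+h$ gives a first contact $(i_0,s_0,s_1)$ with $s_0=s_1-h\le\sigma_0+2h$.
Iterating Step 2 gives contacts $(i_r,s_r,s_{r+1})$ for $r=0,\dots,N$, with $M-2h<s_{N+1}\le M+2h$.
The intervals $[s_r,s_{r+1}]$ therefore have total length
\begin{equation}
\label{eq:total}
s_{N+1}-s_0>24h^3-4h\ge20h^3 .
\end{equation}
Call $r$ \emph{open} if $i_r\notin I_{s_r}(p_{i_r})$, and put
\[
\rho_r=|I_{s_r}(p_{i_r})|,\qquad g_r=|I_{s_{r+1}}(p_{i_r})|-\rho_r .
\]
Each of the $k$ sets $I_t(p_i)$ grows with $t$ and has at most $k$ elements.
The intervals do not overlap, so $\sum_rg_r\le k^2$.
By \eqref{eq:pass}, for $r<N$ the number $g_{r+1}+\rho_{r+1}-\rho_r$ is nonnegative, and it is at least $1$ if $r$ is open.
Summing over $r<N$ and allowing for $r=N$, we find at most $k^2+k+1\le3h^2$ open indices.
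Their intervals have total length at most $12h^3$.

Now let $r$ be an index that is not open, and write $i=i_r$.
Let $\theta_i\le s_r$ be the least $t$ with $i\in I_t(p_i)$.
By Lemma~\ref{lem:return}, $p_i$ lies on a $(\theta_i+3L)$-rainbow path with more than $k$ nodes.
If $s_r\ge\theta_i+4h$, then by (F1) the node $v_{s_{r+1}}\equiv_{s_r}p_i$ lies on such a path too, and $s_{r+1}$ is $(k+1)$-good.
We assumed that this does not happen, so $[s_r,s_{r+1}]\subseteq[\theta_i,\theta_i+8h]$.
The intervals of all these indices thus have total length at most $8hk\le8h^3$.

Altogether the length is at most $20h^3$, which contradicts \eqref{eq:total}.
\end{proof}

The time $h$ is $1$-good.
If $T\ge h+28h^4$, then $h$ applications of Lemma~\ref{lem:progress} give an $(h+1)$-good time, and hence a path with $h+1$ nodes.
This is impossible, so $T\le29h^4$. \qed

\subsection{Proof of Corollary~\ref{cor:rooted}}
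In a connected graph $G$, every node starts a path of length at least $L(G)/2$: go to the nearest node of a longest path and follow its longer part.
So the components of $v$ and $u$ contain no path longer than $2K$.
Apply Theorem~\ref{thm:upper} to the disjoint union of these components. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We build a labeled graph and remove the labels at the end.

\emph{The trees.}
A \emph{half} is the following rooted tree.
It begins with a \emph{stem}, a path of $d$ nodes that starts at the root.
Below the stem hangs a complete binary tree of depth $d$, whose nodes are named by the binary words of length at most $d$.
Below each leaf $w$ hangs a \emph{tail}, a path of $d$ further nodes, whose last node is the \emph{tip} of $w$.

Let $F_1$ be a half.
Let $F_{m+1}$ be a half in which each of the nodes $0$ and $1$ has an additional child, the root of a copy of $F_m$.
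Take two copies of $F_d$.
Label each node by the number of halves above its own and by its depth within its own half.
As an exception, give the two roots two distinct new labels.
Attach to every node $x$ two \emph{helpers} $x',x''$ that form a triangle with $x$, and give all helpers one further label.
Call this graph $G_0$.

\emph{The links.}
To \emph{link} two tree nodes $x$ and $y$ means to replace the edges $x'x''$ and $y'y''$ by $x'y''$ and $y'x''$.
A walk of the form tree node, helper, helper, tree node then leads from $x$ to $y$.
From an unlinked node, such a walk returns to its start.

Block $1$ consists of the two topmost halves.
We mark the halves of a block by $+$ and $-$, and write $w^+$ and $w^-$ for their nodes named $w$.
For $m<d$, block $m+1$ consists of the two halves attached to the nodes $0^+$ and $1^+$ of block $m$.
In each block, every word $w$ that ends in $1$ defines a pair
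\[
e(w)=\begin{cases}
\text{the tips of $w^+$ and $w^-$}&\text{if }|w|=d,\\
\{(w0)^+,(w1)^+\}&\text{if $|w|<d$ and $|w|$ is even},\\
\{(w0)^-,(w1)^-\}&\text{if $|w|<d$ and $|w|$ is odd}.
\end{cases}
\]
These pairs are disjoint.
A \emph{stage} consists of the pairs of one block with one value of $|w|$.
Number the $d^2$ stages by increasing block and, within a block, by decreasing $|w|=d,\dots,1$.
Let $G_r$ arise from $G_0$ by linking the pairs of stages $1,\dots,r$.
Our graph is $G=G_{d^2-1}$, which is connected.

\begin{lemma}
\label{lem:delay}
In $G_{r-1}$, the two nodes of each pair of stage $r$ have the same $(r-1)d$-color.
\end{lemma}

\begin{proof}
For $r=1$ they have the same label.
Assume the statement for some $r<d^2$, and put $t=(r-1)d$.
Let $Z$ be the set of helpers of the nodes in the pairs of stage $r$.
In $G_{r-1}$, the four helpers of such a pair have the same $t$-color, since each is adjacent only to its tree node and to its twin.

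By induction on $s$, a node $z$ has the same $s$-color in $G_{r-1}$ and in $G_r$ whenever $s\le t+\dist(z,Z)$, with distances taken in $G_{r-1}$.
Indeed, a node outside $Z$ has the same neighbors in both graphs.
For $z\in Z$ we have $s\le t$, and one neighbor is replaced by a helper of the same $(s-1)$-color.

Now consider a pair of stage $r+1$.
Links join only two tips or two nodes of one binary tree.
So every path from this pair to $Z$ runs through a whole stem or a whole tail, and both nodes have distance at least $d$ from $Z$.
It remains to find a label-preserving automorphism of $G_{r-1}$ that exchanges them.

If the pair is $e(w)$ with $|w|<d$, exchange the subtrees rooted at $w0$ and $w1$ in both halves of its block, together with their helpers.
The pairs $e(\tilde w)$ of this block that are linked in $G_{r-1}$ are those with $|\tilde w|\ge|w|+2$.
The exchange preserves the length and the last letter of these words, so it preserves the links.
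If the pair consists of tips of block $m+1$, apply the same exchange in block $m$ with $w$ the empty word.
It also swaps the trees attached to the nodes $0$ and $1$, which contain no links yet, and hence the two halves of block $m+1$.
\end{proof}

\begin{lemma}
\label{lem:separate}
In $G$, the two nodes of every pair have different stable colors.
\end{lemma}

\begin{proof}
We use induction on the stage.
A walk can be lifted to any node with the same stable color as its start, and the lift has the same stable colors and labels.
For stage $1$, climbing from the two tips leads to the two roots, whose labels differ.

For the other stages we prove the following claim.
Fix a block, a word $w$ with $|w|<d$, and a sign $\epsilon$.
If $e(w1)$ is linked and its nodes have different stable colors, then so do $(w0)^\epsilon$ and $(w1)^\epsilon$.

There is a walk from $(w1)^\epsilon$ to a node $x$ of $e(w1)$ that, after its start, uses only proper descendants of $(w1)^\pm$ in the block and helpers of their tips.
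To find it, descend to the tip of the word $w1\cdots1$, cross the link there if necessary, and climb.
Suppose $(w0)^\epsilon$ has the same stable color as $(w1)^\epsilon$, and lift this walk to $(w0)^\epsilon$.
The labels force the lift to stay below $(w0)^\pm$.
It ends at a node $y$ that is a tip of $(w0)^\pm$ if $|w0|=d$, and a child of $(w0)^\pm$ in the binary tree otherwise.
Since $w0$ ends in $0$, the node $y$ is unlinked.
So passing through two helpers leads from $y$ back to $y$, while it leads from $x$ to a node of a different stable color.
This contradicts the fact that $x$ and $y$ have the same stable color, and proves the claim.

The claim gives the induction step for a pair $e(w)$ with $|w|<d$.
For a pair of tips in block $m+1$, the claim with $w$ empty separates the nodes $0^+$ and $1^+$ of block $m$.
Climbing from the two tips leads to these two nodes, so the tips are separated too.
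\end{proof}

Applied to stage $d^2$, Lemmas~\ref{lem:delay} and~\ref{lem:separate} give $T(G)>d^3-d$.

\begin{lemma}
$G$ is planar and $L(G)=O(d^2)$.
\end{lemma}

\begin{proof}
A \emph{piece} is a subgraph that is attached to the rest of $G$ only through one or two of its nodes, its \emph{terminals}.
For a piece $X$, let $\alpha(X)$ be the largest length of a path in $X$ between two terminals, or $0$ if there is none.
Let $\beta(X)$ be the largest length of a path in $X$ that starts at a terminal.
If a path starts outside $X$ or at a terminal, its edges in $X$ form at most one subpath.
This subpath has length at most $\alpha(X)$, unless the path ends at a non-terminal node of $X$, in which case it has length at most $\beta(X)$.

For a nonempty word $w$ of a block, let $X_w$ be the piece formed by the terminals $w^+,w^-$, their proper descendants in the block, and the helpers of those descendants.
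If $|w|=d$, it has $O(d)$ edges.
Otherwise it consists of $X_{w0}$, $X_{w1}$ and $O(1)$ further edges, none of which joins the two halves.
A path from $w^+$ to $w^-$ changes halves an odd number of times and crosses each smaller piece at most once, so it crosses exactly one.
Hence
\[
\alpha(X_w)\le\max_c\alpha(X_{wc})+O(1),\qquad
\beta(X_w)\le\max_c\alpha(X_{wc})+\max_c\beta(X_{wc})+O(1).
\]
It follows that $\alpha(X_w)=O(d)$ and $\beta(X_w)=O(d^2)$.

Let $Y_m$ be the piece formed by block $m$ and everything below it, including helpers.
Its terminals are the roots of its two halves.
It consists of $X_0$, $X_1$, $O(d)$ further edges and, if $m<d$, the piece $Y_{m+1}$ and the two trees attached to $0^-$ and $1^-$.
These two trees contain no links and have height $O(d^2)$.
With their helpers, they are pieces with one terminal and $\beta=O(d^2)$.
Setting $\alpha(Y_{d+1})=\beta(Y_{d+1})=0$, we get
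\[
\alpha(Y_m)\le\alpha(Y_{m+1})+O(d),\qquad
\beta(Y_m)\le\max\bigl\{\beta(Y_{m+1}),\ \alpha(Y_{m+1})+O(d^2)\bigr\}+O(d).
\]
There are $d$ blocks, so both quantities are $O(d^2)$.
As in the proof of Corollary~\ref{cor:rooted}, $L(G)\le2\beta(Y_1)=O(d^2)$.

By induction, each $X_w$ and $Y_m$ is planar even after an edge is added between its terminals.
Indeed, it then arises from a subgraph of a subdivided $K_4$ by replacing edges with smaller such pieces or with links, and by attaching planar graphs at single nodes.
\end{proof}

Finally, number the labels $1,2,\dots$, attach $j$ new leaves to every node with label $j$, and forget the labels.
Nodes with equal $t$-colors keep equal $t$-colors.
The new leaves are the only nodes of degree $1$, so two rounds recover the labels, and nodes with different stable colors are still separated.
The graph remains connected and planar, and $L$ grows by at most $2$. \qed

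\subsection{Proof of Proposition~\ref{prop:directed}}
We first use arcs labeled $0$ and $1$.
We write $x=\langle y,z\rangle$ if the outgoing arcs of $x$ are a $0$-arc to $y$ and a $1$-arc to $z$.
All such nodes get the same label.
Let $\sep(x,x')$ be the least height at which the WL-Trees of $x$ and $x'$ differ, or $\infty$ if there is none.
Then
\[
\sep(\langle y,z\rangle,\langle y',z'\rangle)=1+\min\{\sep(y,y'),\sep(z,z')\}.
\]

For nodes $a,b$ and $c\in\{0,1\}$ we define a gadget whose outgoing arcs lead only to $a$ and $b$.
We write $A_k^c(a,b)$ for the entry node of a new copy of it.
Let $A_0^0(a,b)=\langle a,a\rangle$ and $A_0^1(a,b)=\langle b,b\rangle$.
The entry $A_{k+1}^c(a,b)$ is the node $y$ of the system
\[
y=\langle p,A_k^0(a,b)\rangle,\quad
x=\langle p,A_k^1(a,b)\rangle,\quad
p=\langle r,x\rangle,\quad
q=\langle r,y\rangle,\quad
r=A_k^c(p,q).
\]
Put $\Delta_0=1$ and $\Delta_{k+1}=2\Delta_k+4$.
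We claim that in any directed graph that contains both gadgets,
\[
\sep\bigl(A_k^0(a,b),A_k^1(a,b)\bigr)=\Delta_k+\sep(a,b).
\]
This is clear for $k=0$.
For the induction step, use plain letters in the system with $c=0$ and primed letters in the system with $c=1$, and put $\delta=\sep(r,r')$.
Two copies of one gadget with the same arguments have the same WL-Trees.
Hence $\sep(y,y')=\sep(x,x')=1+\sep(p,p')$, which gives
\[
\sep(p,p')=\sep(q,q')=\delta+1,\qquad \sep(y,y')=\delta+2 .
\]
Add a copy $r^*=A_k^1(p,q)$, which changes no existing WL-Tree.
Since $r'=A_k^1(p',q')$, we have $\sep(r^*,r')\ge\delta+1$, and therefore $\sep(r,r^*)=\delta$.
Using the induction hypothesis twice,
\[
\delta=\Delta_k+\sep(p,q)=\Delta_k+1+\sep(x,y)=2\Delta_k+2+\sep(a,b).
\]
This proves the claim.

Let $\lambda_k$ be the largest length of a path that starts at the entry and stays in the gadget, except that it may end at $a$ or $b$.
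Then $\lambda_0=1$.
A path from $y$ can enter $A_k^0(a,b)$ after one step, $A_k^1(a,b)$ after three steps, or the gadget at $r$ after two steps.
In the last case it has already visited $y$, $p$ and $r$.
It can then leave that gadget only to $q$, where it must stop.
Thus $\lambda_{k+1}\le\lambda_k+3$, and $\lambda_k\le3k+1$.

Take $a$ and $b$ to be sinks with different labels.
The $\AP$-Trees of $A_k^0(a,b)$ and $A_k^1(a,b)$ have height at most $3k+1$, and their WL-Trees first differ at height $\Delta_k\ge2^k$.
Subdividing each arc by a node that records its label removes the arc labels.
The $\AP$-Trees then have height at most $6k+2$: a path may gain one step into a blocked arc, but the same recursion gives $\lambda_0=2$ and $\lambda_{k+1}\le\lambda_k+6$.
The WL-Trees now first differ at height $2\Delta_k>2^k$. \qed

\end{document}
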